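# Stable Cycles of Adam Arbitrarily Far Above the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

On a one-dimensional quadratic, Adam's second moment pushes the preconditioned sharpness back toward the frozen stability threshold. The known trajectories that remain above the threshold need an exactly tuned initial momentum. We ask whether Adam can stay far above the edge *stably*, and prove that it can. For every $K$, there is an open set of hyperparameters for which uncorrected Adam on $x^2/2$ has an attracting cycle whose sharpness exceeds $K$ times the threshold at all but a fraction $1/K$ of the steps. Such hyperparameters occur with $\beta_1$ near any prescribed value in $[0.9,1)$ and $\beta_2$ arbitrarily close to one. In dimension $d\ge2$, all but one of the preconditioned eigenvalues can be this large at every step of an attracting cycle, and the count $d-1$ is optimal.

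## 1 Introduction

Adam [Kingma and Ba, 2015] tends to train at the *edge of stability* (EoS): its preconditioned sharpness hovers near the value at which the iteration would become unstable if the preconditioner were frozen [Cohen et al., 2022]. Fong and Yang [2026a] explain this behavior on $f(x)=x^2/2$, where uncorrected Adam is

$$m_{t+1}=\beta_1m_t+(1-\beta_1)x_t,\quad v_{t+1}=\beta_2v_t+(1-\beta_2)x_t^2,\quad x_{t+1}=x_t-\frac{\eta\, m_{t+1}}{\sqrt{v_{t+1}}+\varepsilon}.\tag{1}$$

With $c=(1-\beta_1)/(1+\beta_1)$, the normalized sharpness is $w_t=c\eta/(\sqrt{v_t}+\varepsilon)$ and the edge is $w=2$. They prove that trajectories with suitably aligned position and momentum leave every region $w\ge2+\delta$ in finite time. They also find exceptional misaligned trajectories that converge while staying above the edge. These exceptions look harmless, since any error in the initial momentum is amplified at every step. This raises a question: *can a whole open set of trajectories spend nearly all its time far above the edge?*

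We show that it can, in the regime $\beta_1\approx0.9$, $\beta_2\to1$. We construct attracting cycles that follow a misaligned trajectory for arbitrarily long and then return to their starting point through three loss spikes. The misaligned stretch amplifies perturbations enormously. The spikes turn the most amplified direction into the most contracted one, so the full cycle contracts.

Consequently, the restoring mechanism gives no bound on the time-averaged or median sharpness that holds throughout this regime, even if a null set of hyperparameters and initial states is discarded. In dimension two, the sharpness need never come back to the edge at all.

## 2 Mathematical formulation and the limit $\beta_2=1$

### 2.1 Normalized dynamics

We set $\varepsilon=0$ until the last step of the proof. Write $\beta=\beta_1$, $q=\beta_2=e^{-2h}$ and $s=\eta(1-\beta)/\sqrt{1-q}$, and put

$$x_t=(-1)^tsX_t,\qquad m_t=(-1)^{t-1}s(1-\beta)y_t,\qquad v_t=s^2(1-q)u_t.$$

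Then (1) becomes

$$X_t=y_{t+1}+\beta y_t,\qquad u_{t+1}=qu_t+X_t^2,\qquad X_{t+1}+X_t=y_{t+1}/\sqrt{u_{t+1}}.\tag{2}$$

We call $\ell_t=-\frac12\log u_t$ the *level*, so that $w_t=e^{\ell_t}/(1+\beta)$. The vector $z_t=(y_t,y_{t+1})$ satisfies

$$z_{t+1}=A(\ell_{t+1})z_t,\qquad A(\ell)=\begin{pmatrix}0&1\\-\beta&b(\ell)\end{pmatrix},\qquad b(\ell)=e^\ell-1-\beta.\tag{3}$$

Let $F_q$ be the map sending $Z_t=(y_t,y_{t+1},u_t)$ to $Z_{t+1}$. It is analytic wherever $qu_t+X_t^2>0$, and its Jacobian determinant is $\beta q$.

Let $\rho(\ell)$ be the spectral radius of $A(\ell)$, and set

$$\ell_\pm=2\log(1\pm\sqrt\beta),\qquad \ell_*=\log(2+2\beta).$$

The corresponding values of $u$ are $u_*<u_+<u_-$. The edge is at $\ell_*$. In the *window* $(\ell_-,\ell_+)$, the eigenvalues of $A$ are $\sqrt\beta e^{\pm i\omega}$ with $\omega=\arccos(b/(2\sqrt\beta))$. Above the window they are $\rho$ and $\beta/\rho$.

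Far above the edge and near $z=0$, the multipliers of one step are approximately $\rho$, $q$ and $\beta/\rho$. Since $\rho q>1$, both lengths and areas expand. A stable cycle must cancel both expansions.

### 2.2 The limiting case $q=1$

The map $F_1$ describes a single spike. It fixes every point of the axis $z=0$. For $\ell>\ell_*$, the axis point of level $\ell$ has an unstable curve with an analytic parametrization [Cabré et al., 2003]

$$F_1(P(\ell,\xi))=P(\ell,\rho(\ell)\xi),\qquad \partial_\xi P(\ell,0)=(1,\rho(\ell),0).$$

These curves form a surface $\Sigma$. The orbit of $P(\ell,\xi)$ with $\xi>0$ is a *spike from level $\ell$*.

If the $F_1$-orbit of $Z$ converges, put $V(Z)=\lim u_t$ and call $L(Z)=-\frac12\log V(Z)$ its *landing level*. Let $\mathcal O$ be the set of points off the axis that land in the window. On $\mathcal O$, the function $V$ and the amplitude $\zeta=\lim A(L)^{-t}z_t$ are local analytic coordinates (Appendix B). Define the *radial field* $R$ by

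$$dV(R)=0,\qquad d\zeta(R)=\zeta.$$

A point $P(\ell,\xi)\in\mathcal O$ with $\xi>0$ is *regular* if $\partial_\xi(V\circ P)\ne0$ and $R$ is transverse to $\Sigma$ there.

When $q$ is slightly below one, a spike is followed by a quiet passage in which the level rises by about $h$ per step. For $\ell$ in the window, define $\Theta(\ell)$ and $N(\ell)>0$ by

$$\Theta(\ell)=\int_\ell^{\ell_+}\omega,\qquad \int_\ell^{\ell+N(\ell)}\log\rho=0.\tag{4}$$

During the passage, $z_t$ turns through an angle of about $\Theta/h$. The next spike ordinarily comes after about $N/h$ steps.

## 3 Analysis of Adam above the edge

A cycle is *attracting* if all its multipliers lie in the open unit disc. It then attracts an open set of initial states. Proofs for this section are in Appendices B–E.

### 3.1 Stable supercritical cycles

**Theorem 3.1** (Stability far above the edge)**.** *Fix $\bar\beta_1\in[0.9,1)$ and $\delta>0$, and let $\bar\beta_2<1$ be sufficiently close to one. For every $K>2$ and $\eta>0$, there are $\varepsilon_0>0$ and a nonempty open set of pairs with*

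$$|\beta_1-\bar\beta_1|<\delta,\qquad|\beta_2-\bar\beta_2|<\delta(1-\bar\beta_2)$$

*for which the following holds. For every $\varepsilon\in[0,\varepsilon_0]$, iteration (1) has an attracting cycle on which $w_t>K$ at all but a fraction $1/K$ of the steps. The mean loss on this cycle is below $\eta^2/K$.*

For $f(x)=\frac12x^\top Hx$, the analogues of $w_t$ are the eigenvalues of $c\eta(\operatorname{diag}\sqrt{v_t}+\varepsilon I)^{-1}H$. We call them the *normalized eigenvalues*.

**Corollary 3.2** (No return to the edge)**.** *Let $d\ge2$. The hyperparameters in Theorem 3.1 can be chosen so that, for every symmetric $H$ near $I_d$, Adam has an attracting cycle on which at least $d-1$ normalized eigenvalues exceed $K$ at every step.*

Neither statement can be strengthened to all eigenvalues at all steps.

**Proposition 3.3** (Optimality)**.** *If $H\succ0$, every cycle other than the minimizer has a step at which some normalized eigenvalue is at most $2$.*

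### 3.2 Spikes

The points $(0,\chi,0)$ are the initializations with $m_0=v_0=0$. Our cycles pass near one of them and then follow two further spikes.

**Proposition 3.4** (A nondegenerate chain)**.** *Let $\beta\in[0.9,1)$. There are $Z^1=(0,\bar\chi,0)\in\mathcal O$ with $0<\bar\chi<1$, and regular points $Z^2,Z^3$, such that, with $L_i=L(Z^i)$:*

*(i) $\partial_\chi V(0,\chi,0)\neq0$ at $\bar\chi$;*

*(ii) $Z^{i+1}$ lies on a spike from level $L_i+N(L_i)$ for $i=1,2$;*

*(iii) $\mathbf n(L_1)$ and $\mathbf n(L_2)$ are linearly independent, where*

$$\mathbf n=(N_\beta\Theta_\ell-N_\ell\Theta_\beta,\ N_\ell\Theta-N\Theta_\ell)$$

*and subscripts denote partial derivatives.*

Part (iii) lets $\beta_1$ and $\beta_2$ control the first two passages independently.

### 3.3 Quiet passages

Put $\hat y_t=\beta^{-t/2}y_t$ and write

$$\hat z_t=(\hat y_t,\hat y_{t+1})=|\hat z_t|(\cos\psi_t,-\sin\psi_t).$$

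We lift the map $\psi_t\mapsto\psi_{t+1}$ to $\mathbb R$ continuously in $b$, as translation by $\pi/2$ when $b=0$. The *inner cone* is $|y_{t+1}|\le\sqrt\beta|y_t|$, or equivalently $\operatorname{dist}(\psi_t,\pi\mathbb Z)\le\pi/4$. The *outer cone* is given by the reverse inequality.

Consider a sequence of $F_q$-orbits with $h\to0$, $\beta$ convergent, $Z_0\to Z^0\in\mathcal O$ and $\psi_0$ bounded. Let $\ell^0=L(Z^0)$. Take a checkpoint $k$ and a final time $n$ with

$$\ell^0+hk\to\ell_++\mu\in(\ell_+,\ell_*),\qquad\ell^0+hn\to\ell^1>\ell_*,$$

and put $M=\max_{k\le t\le n+1}|y_t|$. Let $\dot Z_t$ be a nonzero solution of the linearized iteration. We pass to subsequences freely, so that bounded quantities, signs and directions converge.

**Proposition 3.5** (Quiet passage)**.**

*(i) $h\psi_k\to\Theta(\ell^0)$, $z_k\to0$ and $\ell_k\to\ell_++\mu$. If $\ell^1<\ell^0+N(\ell^0)$, then $M\to0$.*

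*There are $r,C>0$, locally uniform in $(\beta,\ell^0,\ell^1)$ and independent of $\mu$, such that the following hold when $M\le r$.*

*(ii) $Z_n$ tends to a point $P(\ell^1,\xi)$ of the local unstable curve, and $M-|y_{n+1}|\to0$. If $z_k$ is in the outer cone, then $\ell^1\le\ell^0+N(\ell^0)+C\mu^{3/2}$.*

*(iii) If the limit direction of $\dot Z_n$ is transverse to $\Sigma$, then that of $\dot Z_0$ lies in $\ker dV$. If also $z_k$ is in the inner cone, it is the direction of $\varsigma\operatorname{sign}(y_k)R$, where $\varsigma=\pm1$ records the side of $\Sigma$ to which $\dot Z_n$ points.*

*(iv) Suppose that $dV$ is positive on the limit direction of $\dot Z_0$, that $z_k$ is in the inner cone, and that $\xi\ne0$. Then the limit direction of $\dot Z_n$ is that of $-\operatorname{sign}(y_k)\,\partial_\xi P$.*

Thus, as $\psi_k$ crosses the outer cone, the directions in (iii) and (iv) reverse. We use one such reversal in each of the first two passages.

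### 3.4 Closing the cycle

The third passage is misaligned. After an arbitrarily long time, it returns near $Z^1$ with both moments nearly erased. Set $\bar u=10^{-3}$.

**Proposition 3.6** (Restart)**.** *Fix $\bar\chi\in(0,1)$. There are a neighborhood $\mathcal N$ of $(\bar\chi,0,\bar u)$ and a constant $C$ with the following property. Let $(\beta,q)$ range over a compact subset of $(0,1)\times[0.9,1)$. For large $n$, there are a function $g_n(p)$, analytic in $p=(\chi,y,u)\in\mathcal N$, and a vector $\sigma_n(p)=(1,\sigma',\sigma'')$. Put*

$$\Xi_n(p)=(y,g_n(p),u),\qquad\Phi_n=F_q^n\circ\Xi_n.$$

*Then $g_n$, $Dg_n$ and $\sigma_n$ are continuous in $(p,\beta,q)$, and uniformly as $n\to\infty$:*

*(i) $\Phi_n(p)\to(0,\chi,0)$ in $C^1$, and $0<u_t\le Cq^t$ for $0\le t\le n$ along the orbit of $\Xi_n(p)$;*

*(ii) $|g_n|\le|y|/8+o(1)$, $\ |\sigma'|\le\frac14+C|y|+o(1)$, and $|\sigma''|\le C|y|+o(1)$;*

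*(iii) if $B$ belongs to a fixed bounded set of matrices and $B\,\partial_\chi\Phi_n$ is parallel to $\sigma_n$, then the spectral radius of $B\,DF_q^n(\Xi_n(p))$ is $o(1)$.*

In the application, $B$ is the derivative along the three spikes and their passages. The parallelism in (iii) amounts to two scalar equations, and the two reversals above allow us to solve them.

## 4 Conclusion

Adam's misaligned behavior above the edge can be stable. It can occupy nearly all of an attracting cycle in one dimension, and can keep the sharpness arbitrarily large at every step in two. These are existence results, and the open sets involved may be extremely small. We have not shown that the parameter sets contain the exact pair $(0.9,0.999)$, or that the basins contain a state with $m_0=v_0=0$. Estimating the sizes of these sets would show how far a probabilistic EoS theorem can go.

## A Related Work

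**Adam above the edge.** The closest work is Fong and Yang [2026a], whose Proposition 3.6 constructs the misaligned trajectories. Fong and Yang [2026b] add a two-dimensional example whose sharpness stays high because one coordinate is identically zero. Both examples need an exact initial condition. The second paper also proves return statements for the *active curvature*, which equals $w_{t+1}$ in one dimension. Theorem 3.1 therefore applies to that quantity too.

**Cycles and spikes.** Bock and Weiß [2019] study Adam's two-cycles, which on $x^2/2$ lie exactly at the edge. Loh et al. [2026] analyze two-cycles of RMSProp and compute more complicated attractors. Bai et al. [2025] and Tang et al. [2026] study loss spikes caused by the decay of the second moment.

**Dynamical systems.** The idea that a doubly degenerate homoclinic tangency can create sinks near an area-expanding saddle is due to Tatjer [2001]; see also Gonchenko et al. [2007]. Those results assume a smooth saddle and a generically unfolded tangency. We prove the required closing statement for Adam's singular minimizer, using a boundary value problem in the manner of Shilnikov, and show that the degeneracy occurs within Adam's own parameters. The definition of $N$ in (4) is the entry–exit relation of delayed bifurcation theory [Baesens, 1991].

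## B Proofs for the spikes

Throughout this appendix, $q=1$ and $\beta\in[0.9,1)$.

On a complex neighborhood of an axis point below $\ell_*$, the vector $z_t$ decays geometrically. Hence $V=u_0+\sum_{t\ge0}X_t^2$ is analytic in the initial state and in $\beta$. In the window, the decay rate is arbitrarily close to $\sqrt\beta$, and $A(\ell_{t+1})-A(L)=O(|z_t|^2)$. So $\zeta$ is analytic too, with $V=u+O(|z|^2)$ and $\zeta=z+O(|z|^3)$. The relations $V\circ F_1=V$ and $\zeta\circ F_1=A(L)\zeta$ extend these functions to the whole basins. They also show that $(V,\zeta)$ are local coordinates on $\mathcal O$, with $\zeta\ne0$.

Along a spike,

$$y_{t+1}\ge\rho(\ell_t)y_t>0,\qquad X_t\ge\rho(\ell_t)X_{t-1}\qquad\text{whenever }u_t\le u_+.\tag{5}$$

Indeed, the ratios $r_j=y_{j+1}/y_j$ satisfy $r_j=b(\ell_j)-\beta/r_{j-1}$, and $b(\ell_j)\ge b(\ell_t)$ for $j\le t$. They exceed $\rho(\ell_t)$ for very negative $j$, so by induction they are at least $\rho(\ell_t)$ for all $j\le t$.

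### B.1 Landing levels

**Lemma B.1.** *Every spike converges, with $u_*<V<u_-$. For $\chi>0$, the orbit of $(0,\chi,0)$ converges with $V\ge\chi^2+(1-\chi)^2\ge\frac12$. If $\chi\le1$, then $V<u_-$.*

*Proof.* If a spike stayed in $u\le u_*$, then (5) would make $X_t$ nondecreasing and $u_t$ unbounded. Thus $V>u_*$. For $(0,\chi,0)$ we have $X_0=\chi$ and $X_1=1-\chi$, which gives the other lower bound.

For the upper bounds, let $s_t=\sqrt{u_t}$ and $S=1/(1+\beta)\le0.527$, so that $w_t=S/s_t$. Let $k$ be the first time with $s_k>S$. If there is none, then $V\le S^2<u_-$. With $H_t=y_{t+1}-y_t$ and $w=w_{t+1}$,

$$X_{t+1}=(w-1)X_t+\beta wH_t,\qquad H_{t+1}=(w-2)X_t+\beta(w-1)H_t.$$

We use a variant of the Lyapunov function of Fong and Yang [2026a]. For $t\ge k$, put $\theta_t=w_t/(2-w_t)$, which is nonincreasing. Direct expansion gives

$$E_t:=X_t^2+\theta_tH_t^2=X_{t-1}^2+\beta^2\theta_tH_{t-1}^2.$$

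Hence $(1-\beta^2)\sum_{t\ge k}\theta_tH_t^2\le E_k$. The formula for $H_{t+1}$ and Cauchy–Schwarz give $w_{t+1}X_t^2\le\theta_{t+1}(H_{t+1}^2+H_t^2)$. Since $s_{t+1}-s_t\le(1+\beta)w_{t+1}X_t^2$,

$$\sqrt V\le s_k+2E_k/(1-\beta).\tag{6}$$

In particular $V<\infty$, so $X_t\to0$ and $y_t\to0$.

By (2), $y_t=s_t(X_t+X_{t-1})$. Since $X_{k-2}^2+X_{k-3}^2\le S^2$, we obtain successively

$$|y_{k-2}|\le0.75s_{k-1},\quad|y_{k-1}|\le1.75s_{k-1},\quad|X_{k-1}|\le2.28,\quad|H_{k-1}|\le|X_{k-1}|+1.75.$$

The last three bounds are immediate if the orbit starts at $(0,\chi,0)$ with $\chi\le1$ and $k\le2$. Using $\theta_k\le\min\{1,S/|X_{k-1}|\}$, we get $E_k\le2.28^2+(1.1+1.75)^2<13.5$. Also $s_k<2.4$. Now (6) gives $\sqrt V<28/(1-\beta)$, whereas $\sqrt{u_-}=(1+\sqrt\beta)^2/(1-\beta)^2>37/(1-\beta)$. ∎

Since $u_+<0.07$, the points $(0,\chi,0)$ with $0<\chi<1$ lie in $\mathcal O$. Call a level *deep* if every spike from it lands in the window. This is an open condition, because the spikes from one level form a compact family modulo $F_1$.

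**Lemma B.2.** *Let $L_1=L(0,\chi,0)$ with $0<\chi<1$. Then $L_1+N(L_1)$ is deep. If a spike from that level lands at $L_2$, then $L_2+N(L_2)$ is deep.*

*Proof.* Put $\gamma=1-\sqrt\beta\le0.052$ and $\Gamma(\ell)=2\int_{\ell_*}^\ell\log\rho$. The definitions give

$$u_+\le(1+0.53\gamma^2)u_*,\qquad\Gamma(L+N(L))\ge\gamma\log(e^{-2L}/u_+).\tag{7}$$

Consider a spike from level $\ell$, and let $k$ be the last time with $u_k\le u_*$. By (5),

$$X_t^2-X_{t-1}^2\ge(1-\rho(\ell_t)^{-2})(u_{t+1}-u_t)\qquad(t\le k).$$

Since $\rho$ decreases with $u$, summation yields $X_k^2\ge\int_{e^{-2\ell}}^{u_*}(1-\rho^{-2})\,du$.

For $u_*/1.21\le u\le u_*$, that is, for $2\le w\le2.2$, we have $1+1.9(w-2)\le\rho\le2$. On this range $1-\rho^{-2}\ge\log\rho$, and

$$\int\log\rho\,\frac{du}u\ge\frac2{2.2}\int_0^{0.2}\log(1+1.9s)\,ds\ge0.029.$$

Therefore

$$X_k^2\ge0.82\,u_*\min\{\Gamma(\ell),0.029\}.\tag{8}$$

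For $\ell=L_1+N(L_1)$, Lemma B.1 and (7) give $\Gamma\ge\gamma$, so $X_k^2\ge0.45\gamma u_*$. Either $u_{k+1}>1.21u_*$, or $X_{k+1}\ge(w_{k+1}-1)X_k\ge\frac9{11}X_k$. In both cases $V\ge(1+0.3\gamma)u_*$, and so $\log(V/u_+)\ge\gamma/4$. This proves the first claim.

For $\ell=L_2+N(L_2)$, (7) now gives $\Gamma\ge\gamma^2/4$, so $X_k^2\ge0.2\gamma^2u_*$. If $V\le u_+$, then (5) gives $X_t^2\ge\beta X_{t-1}^2$ for all $t$. Thus $V-u_*\ge\beta X_k^2/(1-\beta)\ge1.8\gamma^2u_*$, contradicting (7). ∎

### B.2 Nondegeneracy

**Lemma B.3.** *Regular points are dense among the points $P(\ell,\xi)$ with $\ell$ deep and $\xi>0$.*

*Proof.* By Lemma B.1, $V\circ P$ is analytic on $\{\ell>\ell_*,\ \xi>0\}$. It suffices to show that neither regularity condition fails on an open set of points with deep levels.

*The derivative in $\xi$.* Fix $\chi\in(0,1)$ and let $\ell\to\infty$. Let $\lambda\to\infty$ be the value of $\rho$ at $u=2e^{-2\ell}$. At points of the unstable curve with $u_0\le2e^{-2\ell}$, (5) gives

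$$y_0\le y_1/\lambda,\qquad u_0-e^{-2\ell}\le X_0^2/(\lambda^2-1).$$

So, as $\xi$ increases from zero, $X_0^2/u_0$ takes the value $\chi^2/(1-\chi^2)$ before $u_0$ reaches $2e^{-2\ell}$. By (2), the image of that point tends to $(0,\chi,0)$.

If $V\circ P$ were independent of $\xi$, then $V(0,\chi,0)$ would therefore be constant on $(0,1)$. But this function is analytic and unbounded on $(0,\infty)$.

*Transversality.* We first show that all spikes from levels close to $\ell_*$ have $V<u_+$. Let $k$ be the last time with $u_k\le u_*$. Then $z_k\to0$ as $\ell\downarrow\ell_*$, because $y_t>0$ and $X_{k-1}^2\le u_*-e^{-2\ell}$. While $u_*<u_t\le u_+$, the sequence $y_t$ is positive by (5), and $y_{t+1}-\beta y_t$ is nonincreasing by (3). So $z_t$ stays uniformly small. If $u_t$ ever reaches $(u_*+u_+)/2$, it does so close to the axis, and continuity of $V$ gives $V<u_+$.

Identify $(\ell,\xi)$ with $(\ell,\rho(\ell)\xi)$, so that each level becomes a circle. Consider the annulus between a deep circle and a circle close to $\ell_*$. Choose a regular value $V_0>u_+$ of $V$ below its minimum on the deep circle. Let $D$ be the component of $\{V\ge V_0\}$ containing that circle.

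The other boundary curves of $D$ are level curves of $V$, and together they are homologous to the deep circle. One of them therefore winds once around the annulus. It lifts to an arc from a point $Z$ to $F_1(Z)$.

If $R$ were tangent to $\Sigma$ on an open subset of $D$, analyticity would make it tangent throughout $D$. It would then be tangent to this arc, so $\zeta$ would keep its direction along the arc. This is impossible, since $\zeta(F_1Z)=A(L)\zeta(Z)$ and $A(L)$ has no real eigenvector. ∎

**Lemma B.4.** *For fixed $\beta$, the two components of $\mathbf n$ are linearly independent analytic functions on the window.*

*Proof.* Substituting $\ell_+\pm s^2$ for the integration variable in (4) shows that $\Theta$ and $N$ are analytic in $(\ell,\beta)$. The equation

$$(\ell_+-\ell)\log\sqrt\beta+\int_{\ell_+}^{\ell+N}\log\rho=0$$

continues $N$ analytically across $\ell_-$ and gives $N_\ell<-1$.

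The second component of $\mathbf n$ is not identically zero, because $N/\Theta\to\infty$ at $\ell_+$. Linear dependence would thus give a constant $\alpha$ such that

$$\Theta_\beta-\alpha\Theta=U\Theta_\ell,\qquad U:=(N_\beta-\alpha N)/N_\ell.$$

Differentiate in $\ell$, using $\Theta_\ell=-\omega$ and $\cos\omega=g:=b/(2\sqrt\beta)$. This gives

$$(\alpha+U_\ell)\,\omega\sin\omega=Ug_\ell-g_\beta.$$

At $\ell_-$, the factor $\omega\sin\omega$ vanishes to order $1/2$, and all the other terms are analytic. So both sides vanish identically, and $U$ is affine in $\ell$. But then $U=g_\beta/g_\ell=((1-\beta)e^{-\ell}-1)/(2\beta)$, which is not affine. ∎

### B.3 Proof of Proposition 3.4

Call a deep level *good* if its unstable curve contains a regular point. By Lemma B.3, good levels are open and dense among deep levels. The map $\ell\mapsto\ell+N(\ell)$ is a local diffeomorphism, and $V(0,\chi,0)$ is analytic and nonconstant. By Lemmas B.2 and B.4, we can choose $\bar\chi$ satisfying (i) with $\mathbf n(L_1)\ne0$ and $L_1+N(L_1)$ good.

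The landing levels of the regular points from this level contain an interval. By the same lemmas, we can choose $L_2$ in it so that (iii) holds and $L_2+N(L_2)$ is good. This gives $Z^2$ and $Z^3$. ∎

## C Proof of Proposition 3.5

We use two standard facts about slowly varying products. Fix a compact set of invertible matrices and $\kappa>0$. There are $C,\gamma>0$ such that the following hold whenever the matrices $B_t$ lie within $\gamma$ of the set and $\|B_{t+1}-B_t\|\le\gamma$.

**(S1)** $\|B_t\cdots B_{s+1}\|\le Ce^{\kappa(t-s)}\prod_{j=s+1}^t\rho(B_j)$, where $\rho$ denotes the spectral radius.

**(S2)** Suppose that the spectra split continuously into a strong and a weak part with separated moduli. A vector whose angle with the weak subspace exceeds a prescribed positive number comes within angle $\kappa$ of the strong subspace in $C$ steps, and stays there. If the strong part is one positive eigenvalue, the sign of the strong component is preserved.

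Both follow by cutting the product into blocks of a fixed large length and comparing each block with a power of one matrix.

We also use the recurrence $\hat y_{t+1}+\hat y_{t-1}=\hat b_t\hat y_t$, where $\hat b_t=b(\ell_t)/\sqrt\beta$. When $\hat b_t\ge2$, the outer cone is forward invariant and the inner cone is backward invariant, with signs preserved. In the inner cone,

$$|\hat y_{t-1}|\ge(\hat b_t-1)|\hat y_t|.\tag{9}$$

Below, $J$ is a large time that is fixed before $h\to0$.

**Part (i).** Fix $0<\tau<N(\ell^0)$. For small $\kappa$, the mean of $\log\rho$ over every initial subinterval of $[\ell^0,\ell^0+\tau]$ is below $-4\kappa$. Suppose that $t\le\tau/h$ and $|z_j|\le C|z_J|e^{-\kappa(j-J)}$ for $J\le j<t$. Then $u_j=q^{j-J}u_J+O(|z_J|^2)$ up to time $t$. For large $J$, the levels therefore vary slowly and stay close to $\ell^0+hj$. Now (S1) gives the same bound on $z_t$.

By induction, $z_t$ decays geometrically up to time $\tau/h$, and $\ell_t-\ell^0-ht$ is arbitrarily small after a large fixed time. This proves the claims about $z_k$, $\ell_k$ and $M$.

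The lifted angle map has translation number $\omega$ in the window and $0$ above it. The displacement under $j$ iterations of one such map differs from $j$ times its translation number by at most $\pi$. Comparing long blocks gives $h\psi_k\to\Theta(\ell^0)$.

**Part (ii).** Choose $t_1$ so that $\ell^0+ht_1$ tends to a level strictly between $\ell_*$ and $\min\{\ell^1,\ell^0+N(\ell^0)\}$. By part (i), $z_{t_1}$ is exponentially small. Choose $\theta<1$ with $(1+\beta)/\theta<\lim b(\ell_{t_1})$.

If $b(\ell_t)\ge(1+\beta)/\theta$ on $[t_1,t']$, where $t'\le n$, the maximum principle for (3) gives

$$|y_t|\le|y_{t_1}|\theta^{t-t_1}+r\theta^{t'+1-t}.$$

Hence $u_{t'+1}\le u_{t_1}+O(r^2)+o(1)$. For small $r$, this preserves the lower bound on $b$. After increasing $\theta<1$, we obtain for $0\le t\le n$

$$|z_t|\le C(\theta^t+\theta^{n-t}),\qquad|u_t-e^{-2(\ell^0+ht)}|\le C(\theta^t+\theta^{n-t})+o(1).\tag{10}$$

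The backward $F_1$-orbit of $\lim Z_n$ thus converges geometrically to the axis at level $\ell^1$, so it lies on the unstable curve. It stays above the edge. By (5), $|y_t|$ is nondecreasing along it, and hence $M-|y_{n+1}|\to0$.

Apply (S1) to the inverse matrices before time $k$. If $z_k$ is in the outer cone, apply (S2) after time $k$. Together these give

$$0\ge\limsup h\log|z_n|\ge\int_{\ell^0}^{\ell^1}\log\rho-\int_{\ell_+}^{\ell_++\mu}\log(\rho^2/\beta).$$

The last integral is $O(\mu^{3/2})$, which proves (ii).

**The linearized iteration.** We have

$$\dot u_{t+1}=q\dot u_t+O(|z_t||\dot z_t|),\qquad\dot z_{t+1}=A(\ell_{t+1})\dot z_t+O(|z_t||\dot u_{t+1}|).\tag{11}$$

Put $p_t=\beta^{-t/2}\dot y_t$, $\mathbf p_t=(p_t,p_{t+1})$ and $W_t=\hat y_tp_{t+1}-\hat y_{t+1}p_t$. Differentiating (3) gives

$$W_t-W_{t-1}=-\frac{\hat y_t^2\,\dot u_t}{2\sqrt\beta\,u_t^{3/2}}.\tag{12}$$

Given $\kappa$, choose $k'<k$ with $\ell^0+hk'\to\ell_++\mu'$, where $\mu'\in(0,\mu/2)$ is small. Then (S1), applied in both directions, gives

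$$C^{-1}e^{-\kappa t}\le|\hat z_t|\le Ce^{\kappa t}\qquad(J\le t\le k').\tag{13}$$

If $z_k$ is in the inner cone, so is $z_t$ on $[k',k]$, and (9) gives

$$|\hat z_k|\le e^{-c_0/h}.\tag{14}$$

Here $c_0>0$ depends on $\mu$ but not on the small number $\kappa$.

**Part (iii).** Along the limiting backward orbit, $T\Sigma$ is invariant and tends to the eigenspace of $\rho$ and $1$. Backward iterates of a transverse vector therefore tend in direction to $\varsigma(1,\beta/\rho,0)$. The sign $\varsigma$ depends only on the side of $\Sigma$.

Apply (S2) to the inverse derivatives. Above the window, the eigenvalue $\beta/\rho$ is separated from $1$ and $\rho$. So $\dot Z_t$ stays near the ray just described on $[k',n-J]$. Below the edge, both eigenvalues of $A$ are smaller than $1$ in modulus. These two ranges overlap, so $|\dot u_t|\le|\dot z_t|$ on $[J,k]$.

Normalize $|\dot Z_0|=1$. On the limiting forward orbit, $\dot z_t\to0$ and $\dot u_t\to dV(\dot Z_0)$. Hence $dV(\dot Z_0)=0$ in the limit.

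Now suppose that $z_k$ is in the inner cone. On $[J,k]$, (11) reads $\dot z_{t+1}=(A+O(|z_t|))\dot z_t$, so $\mathbf p_t$ also satisfies (13). On $[k',k]$, both $|\hat z_t|$ and $|\mathbf p_t|$ decrease. Summing (12) backward from $k$ and using (14) gives

$$\frac{|W_t|}{|\hat z_t||\mathbf p_t|}\le Ce^{5\kappa t}\beta^{t/2}+Ce^{3\kappa k-c_0/h}\qquad(J\le t\le k').$$

For small $\kappa$, the two vectors therefore span nearly the same line from a large fixed time until $k'$. They evolve by nearly equal matrices, so the sign of their inner product cannot change. At $k'$ this sign is $\varsigma\operatorname{sign}(y_k)$.

On the limiting orbit, $z_t=A(\ell^0)^t\zeta+o(\beta^{t/2})$ and $\dot z_t=A(\ell^0)^td\zeta(\dot Z_0)+o(\beta^{t/2})$. Thus $d\zeta(\dot Z_0)$ is a positive multiple of $\varsigma\operatorname{sign}(y_k)\zeta$, as claimed.

**Part (iv).** Normalize so that $dV(\dot Z_0)\to1$. As long as $|\dot u|\le2$, variation of constants and (S1) give, for $J\le t\le t_1$,

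$$|\dot z_t|\le C(t-J+1)(|z_J|+|\dot z_J|)\,e^{\kappa(t-J)}\prod_{j=J+1}^t\rho(\ell_j).$$

The right side decays geometrically. By (11) and induction, $q^{-t}\dot u_t$ stays close to $1$ on $[J,t_1]$. We also get $|\mathbf p_{k'}|\le Ce^{3\kappa k}$.

On the limiting orbit, $\sum\hat y_t^2=\infty$. So (12) gives $W_J\le-1$ for large $J$, and then $W_k\le-1$. By (14), $|\mathbf p_k|\ge e^{c_0/h}$.

On $(k',k]$ we have $p_{t+1}+p_{t-1}=\hat b_tp_t+O(e^{\kappa k})$, with $\hat b_t-2$ bounded below by a positive constant. For small $\kappa$, the maximum of $|p_t|$ on $[k',k+1]$ can therefore be attained only at $k+1$. So $\dot z_k$ is in the outer cone. Since $z_k$ is in the inner cone and $W_k<0$, the sign of $\dot y_{k+1}$ is $-\operatorname{sign}(y_k)$.

We claim that, for any fixed small $\gamma$ and large enough $J$,

$$|z_t||\dot u_{t+1}|\le\gamma|\dot z_t|\qquad(k\le t\le n-J).\tag{15}$$

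Suppose that this holds before time $t$. By (S2), $\dot z$ approaches the ray $-\operatorname{sign}(y_k)(1,\rho)$ and grows at a rate arbitrarily close to $\rho$. By (S1), $z$ grows at most at a rate arbitrarily close to $\rho$. Since $|z_k|/|\dot z_k|\le Ce^{-2c_0/h}$, we get $|z_t|\le e^{-c_0/h}|\dot z_t|$.

Moreover, $\dot u$ is bounded until $t_1$, and $|\dot z|$ increases after $t_1$. Thus (10) and (11) give

$$|\dot u_{t+1}|\le C+C(\theta^{t_1}+\theta^{n-t})|\dot z_t|.$$

These two estimates and (10) prove (15) at time $t$.

Because $\xi\ne0$, $|z_{n-J}|$ is bounded below, so $|\dot z_{n-J}|\to\infty$. The limit direction of $\dot Z_{n-J}$ therefore tends to that of $-\operatorname{sign}(y_k)(1,\rho,0)$ as $J\to\infty$. Along the unstable curve, only multiples of $\partial_\xi P$ have this backward behavior. ∎

## D Proof of Proposition 3.6

**The boundary value problem.** Let $p$ range over the complex domain

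$$|\chi-\bar\chi|<a_0,\qquad|y|<a_0,\qquad|u-\bar u|<\bar u/4,$$

with $a_0$ small. Set $y_0=y$ and $u_0=u$. Given $y_1,\dots,y_{n-1}$, define $u_1,\dots,u_{n-1}$ by the first two equations of (2), and put

$$y_n=\chi\sqrt{\frac{qu_{n-1}}{1-\chi^2}}.$$

The remaining equations say that $(y_t)$ is a fixed point of

$$y_t\longmapsto\frac{y_{t+1}+\beta y_{t-1}}{u_t^{-1/2}-1-\beta},\qquad1\le t<n.\tag{16}$$

For $|y|\le a\le a_0$, consider the polydisc $|y_t|\le r_t:=a2^{-t}+q^{3n/4}2^{t-n}$. On it,

$$|q^{-t}u_t-u|\le C(a^2+q^{n/2})\qquad(t<n),\tag{17}$$

with an absolute constant $C$. For small $a_0$ and large $n$, the denominator in (16) thus has modulus at least $20q^{-t/2}$. We have $r_{t+1}+r_{t-1}=\frac52r_t$. The contribution of $y_n$ is $O(q^n)=o(r_{n-1})$. Hence (16) maps the polydisc into the one with radii $r_t/4$.

Take $a=a_0$. By Cauchy's estimate in the weighted maximum norm, (16) is a contraction of the smaller polydisc. Its fixed point is holomorphic in $p$, continuous in $(\beta,q)$, and real for real $p$. Iterating from zero shows that it also satisfies the bounds with $a=|y|$. Set $g_n=y_1$. Then $|g_n|\le|y|/8+o(1)$.

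Since $y_{n-1}=O(q^{3n/4})$, equations (2) and (17) give

$$y_{n+1}=\chi+o(1),\qquad(1-\chi^2)q^{-n}u_n=u+O(|y|^2)+o(1).\tag{18}$$

Cauchy's estimates on a smaller domain now give (i).

**The contracted direction.** By (18), after shrinking the domain, the determinant of $\partial(y_{n+1},u_n)/\partial(\chi,u)$ is at least $q^n/2$. The kernel of $d(y_{n+1},u_n)$ is spanned by

$$e_3=(o(1),\ 1,\ O(|y|)+o(1)).$$

Define $\sigma_n=D\Xi_ne_3$. Cauchy's estimate gives $|\partial_yg_n|\le\frac14+o(1)$ for $|y|\le a_0/2$, and the other derivatives of $g_n$ are bounded. This proves (ii).

**The multipliers.** Let $e_1=\partial_\chi$, $e_2=\partial_u$ and $\Delta=|\partial_\chi g_n|=|\det D\Xi_n|$. The number $\Delta$ is bounded. It is positive because $\partial_\chi\Phi_n\ne0$.

By construction, $D\Phi_ne_3=(\alpha,0,0)$ for some $\alpha$. Since $|\det D\Phi_n|=(\beta q)^n\Delta$, the determinant bound above gives $|\alpha|\le2\beta^n\Delta$. Also $D\Phi_ne_2=o(1)$ by (i).

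In the basis $(e_1,e_2,e_3)$, the first row of $D\Xi_n^{-1}$ is $O(1/\Delta)$ and the other rows are bounded. Under the hypothesis of (iii), $B\,DF_q^n$ is therefore similar to

$$D\Xi_n^{-1}B\,D\Phi_n=\begin{pmatrix}0&o(1)/\Delta&O(\beta^n)\\0&o(1)&o(1)\\O(1)&o(1)&o(1)\end{pmatrix}.$$

The trace and the principal $2\times2$ minors are $o(1)$. The determinant is $(\beta q)^n\det B=o(1)$. Hence all three eigenvalues tend to zero. ∎

## E Proofs of the main results

We use the Poincaré–Miranda theorem: a continuous map from a $d$-dimensional cube to $\mathbb R^d$ has a zero if its $i$th component has opposite signs on the $i$th pair of faces, for each $i$.

**Lemma E.1.** *Let $Q_0\supset Q_1\supset\dots\supset Q_d$ be compact, with $Q_0$ a $d$-dimensional cube. Let $\phi_i:Q_{i-1}\to[-1,1]$ be continuous, with $\{|\phi_i|<1\}\subset Q_i$. Suppose that, where defined, $\phi_i$ equals $1$ on one $i$th face and $-1$ on the other. If $f:Q_d\to\mathbb R^d$ is continuous and $f_i\phi_i>0$ wherever $|\phi_i|=1$, then $f$ has a zero.*

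*Proof.* By Tietze's theorem, extend each $\phi_i$ to $Q_0$ with the stated values on the faces. Extend $f_i$ positively to $\{\phi_i=1\}$, negatively to $\{\phi_i=-1\}$, and then to all of $Q_0$. The extension of $f$ has a zero. All $|\phi_i|<1$ there, so by induction the zero lies in $Q_d$. ∎

### E.1 Proof of Theorem 3.1

**Step 1: the cube.** Take $Z^1,Z^2,Z^3$ from Proposition 3.4 at $\beta=\bar\beta_1$. Put $\Theta_i=\Theta(L_i)$, and

$$N_1=N(L_1),\qquad N_2=N(L_2),\qquad N_3=-\tfrac12\log\bar u-L_3.$$

Replace $Z^2$ and $Z^3$ by backward iterates, so that their middle coordinates $\bar y_1,\bar y_2$ lie in $(0,r/2)$. Here $r$ is a sufficiently small constant for Proposition 3.5. Near these points, $\Sigma$ is parametrized by the starting level and the middle coordinate, and $L$ has nonzero derivative in the latter.

Write $\bar\beta_2=e^{-2\bar h}$ and $h=a\bar h$. For $(\chi,\beta,a)$ near $(\bar\chi,\bar\beta_1,1)$, let $l_1=L(0,\chi,0)$ and define $l_2$ by $\Theta(l_2)=a\Theta_2$. Set

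$$G_1=\Theta(l_1)-a\Theta_1,\qquad G_2=N(l_1)-aN_1,\qquad G_3=N(l_2)-aN_2,$$

where the functions $L,\Theta,N$ use the current $\beta$.

At the base point, $G=0$ and $\partial_\chi G_1\ne0$. On $\ker dG_1$,

$$dG_{i+1}=\mathbf n(L_i)\cdot(d\beta,da)/\Theta_\ell(L_i),\qquad i=1,2.$$

So $G$ is a local coordinate system. Let $Q_0$ be the six-dimensional cube given by $|G_i|\le\delta$ and $e\in[-\bar h,\bar h]^3$. To each of its points we attach the $F_q$-orbit of $Z_0=(0,\chi,0)+e$.

We choose constants in this order: $\Lambda$ large, $\Lambda'$ much larger, $\delta$ small, $\bar h$ small, and $n$ large. Decreasing $\delta$ only strengthens the theorem. In Steps 2 and 3, $o(1)$ refers to $\bar h\to0$. These estimates are uniform, since Proposition 3.5 applies to every sequence of points.

**Step 2: three passages.** Cut the orbit into consecutive legs of lengths $n_i=\lfloor N_i/\bar h\rfloor$, and restart the clock on each leg. Use the checkpoints

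$$k_i=\lfloor(\ell_+(\bar\beta_1)-L_i+\Lambda'\delta)/\bar h\rfloor.$$

If leg $i$ starts within $O(\Lambda\delta)$ of $Z^i$, Proposition 3.5 applies with $\mu$ comparable to $\Lambda'\delta$. In particular, $C\mu^{3/2}<\delta$. Write $\psi^i$ for the angle at the checkpoint, using a fixed continuous initial lift near $Z^i$. Write $M_i$ for the maximum $M$ on that leg.

Choose odd integers $j_i$ with $\pi\bar hj_i\to\Theta_i$. Let $[\,\cdot\,]$ denote truncation to $[-1,1]$, and let $I_i$ be the interval $|y-\bar y_i|\le\Lambda\delta$.

*First leg.* Define

$$\phi_1=\Big[\tfrac4\pi\big(\psi^1-(j_1+\tfrac12)\pi\big)\Big],\qquad Q_1=\big\{|\psi^1-(j_1+\tfrac12)\pi|\le\tfrac\pi4\big\}.$$

Since $h(\psi^1-j_1\pi)=G_1+o(1)$, we have $\phi_1=\pm1$ on the faces $G_1=\pm\delta$.

On $Q_1$, the checkpoint is in the outer cone with $y_{k_1+1}>0$. By Proposition 3.5(i) and (ii), $M_1=o(1)$ where $G_2=\delta$, and $M_1>r$ where $G_2=-\delta$.

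*Second leg.* On $Q_1\cap\{M_1\in I_1\}$, the second leg starts within $o(1)$ of a point of $\Sigma$. That point has middle coordinate $M_1$ and starting level $L_1+N_1+O(\delta)$. On this set, define $\phi_2$ and $Q_2$ by the formulas above with index $2$.

At the two endpoints of $I_1$, Proposition 3.5(i) gives

$$h(\psi^2-j_2\pi)=\pm c_1\Lambda\delta+O(\delta+\Lambda^2\delta^2)+o(1),$$

where $c_1\ne0$ by regularity. Hence $\phi_2$ equals $1$ at one endpoint and $-1$ at the other. Extend it by these constants to the parts of $Q_1$ where $M_1$ is below or above $I_1$. It then takes opposite values on the faces $G_2=\pm\delta$.

On $Q_2$, the second leg starts at a point with landing level $l_2+o(1)$. As before, $M_2=o(1)$ where $G_3=\delta$, and $M_2>r$ where $G_3=-\delta$.

*Third leg.* On $Q_2\cap\{M_2\in I_2\}$, continue the angle from time $k_3$ to time $n_3$ using $\max\{b(\ell_t),2\sqrt\beta\}$ in place of $b(\ell_t)$. The result $\tilde\psi$ is continuous and differs from $\psi^3$ by at most $\pi$. On this set, define

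$$\phi_3=\Big[\tfrac4\pi(\tilde\psi-j_3\pi)\Big],\qquad Q_3=\big\{|\tilde\psi-j_3\pi|\le\tfrac\pi4\big\}.$$

Exactly as for $\phi_2$, the function $\phi_3$ extends to $Q_2$ with opposite values $\pm1$ on the faces $G_3=\pm\delta$.

On $Q_3$, the modified angle is in the inner cone throughout $[k_3,n_3]$, by backward invariance. While the modification is inactive, the true $y_t$ decays geometrically, so $u_{t+1}\le u_{k_3}+C|z_{k_3}|^2<u_+$. By induction the modification is never active.

Return to the original clock and put $T=n_1+n_2+n_3$. On $Q_3$ we have $z_T=o(1)$ and $u_T=\bar u+O(\Lambda\delta)+o(1)$. Therefore $p=(\chi,y_T,u_T)$ lies in $\mathcal N$.

**Step 3: six equations on $Q_3$.** Take $n$ so large that the error terms in Proposition 3.6(i) and (ii) are below $\bar h/2$. At the state $Z_{n_1}$, define three unit vectors:

- $\tau$, the direction of the forward image of $\partial_\chi\Phi_n(p)$ from time $0$;
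- $\sigma$, the direction of the backward image of $\sigma_n(p)$ from time $T$;
- $\nu$, the direction of $\nabla V$.

Every limit of $\sigma_n(p)$ has the form $(1,\sigma',0)$ with $|\sigma'|\le\frac14$. It is transverse to $\Sigma$ at the axis and points to a fixed side. By Proposition 3.5(iii), its backward image at the start of the third leg is asymptotic to $R$, up to a fixed sign. Since $Z^3$ is regular, this image is again transverse to $\Sigma$ and points to a fixed side. Applying (iii) to the second leg gives

$$\langle\nu,\sigma\rangle=o(1).\tag{19}$$

Since $\partial_\chi V\neq0$ at $Z^1$, applying (iii) to the first leg shows that $\tau$ is within $o(1)$ of $T\Sigma$.

The first equation is $f_1=0$, where

$$f_1=\big\langle\nu,\ \tau-\langle\tau,\sigma\rangle\sigma\big\rangle.$$

Where $\phi_1=\pm1$, the first checkpoint is on the boundary of the inner cone, with opposite signs of $y_{k_1}$ in the two cases. By Proposition 3.5(iv), $\tau$ is then asymptotic to opposite directions along $\partial_\xi P$. By (19) and regularity of $Z^2$, $f_1$ has opposite strict signs in the two cases.

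For the second equation, let $\mathbf k$ be a unit vector spanning $T\Sigma\cap\ker dV$ at $Z^2$. Regularity gives $\det(\nu,\mathbf k,R)\ne0$. Fix a small closed ball about $\mathbf k$ on which this determinant keeps its sign. Choose a continuous map $\Pi$ from the unit sphere into this ball such that $\Pi(\tau)=\pm\tau$ whenever $\pm\tau$ lies in the ball. Put

$$f_2=\det(\nu,\Pi(\tau),\sigma).$$

Where $\phi_2=\pm1$, Proposition 3.5(iii) makes $\sigma$ asymptotic to opposite directions along $R$. So $f_2$ has opposite strict signs there.

The remaining four equations close the orbit:

$$f_3=y_{T+1}-g_n(p),\qquad(f_4,f_5,f_6)=Z_0-\Phi_n(p).$$

Where $\phi_3=\pm1$, we have $y_{T+1}=\pm\sqrt\beta|y_T|$. For fixed $\bar h$, compactness bounds $|z_T|$ away from zero. So Proposition 3.6(ii) gives $\pm f_3>0$ there for large $n$.

Finally, take $Q_4=Q_5=Q_6=Q_3$ and $(\phi_4,\phi_5,\phi_6)=e/\bar h$. Proposition 3.6(i) gives the required signs of $f_4,f_5,f_6$. After changing the signs of $f_1$ and $f_2$ if necessary, Lemma E.1 gives a common zero for every large $n$.

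**Step 4: the cycle.** At this zero, $Z_T=\Xi_n(p)$ and $Z_0=\Phi_n(p)$. The orbit therefore has period $T+n$.

By $f_1=0$ and (19), $\tau$ is close to both $\ker dV$ and $T\Sigma$. It is thus close to $\pm\mathbf k$, so $\Pi(\tau)=\pm\tau$. Now $f_2=0$ gives

$$\tau-\langle\tau,\sigma\rangle\sigma=\alpha\,(\nu-\langle\nu,\sigma\rangle\sigma)$$

for some $\alpha$. Then $0=f_1=\alpha(1-\langle\nu,\sigma\rangle^2)$, so $\alpha=0$ and $\tau$ is parallel to $\sigma$.

For fixed $\bar h$, the matrices $B=DF_q^T(Z_0)$ are bounded on $Q_0$. By Proposition 3.6(iii), the cycle is attracting for large $n$.

On the cycle, $u_{T+t}\le Cq^t$ for $0\le t\le n$, and $q\le e^{-\bar h}$. The times with $w_t\le2K$ therefore lie in one block whose length is bounded independently of $n$. The sum $\sum X_t^2=(1-q)\sum u_t$ over a period is also bounded independently of $n$. Taking $n$ large gives both bounds in the theorem. Undoing the alternating signs at most doubles the period.

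Since $v_t>0$ on the cycle, Adam is smooth there in the state and in $(\beta_1,\beta_2,\varepsilon)$. By the implicit function theorem, the attracting cycle and the strict bounds persist under small changes of these parameters. Finally, $\beta-\bar\beta_1$ and $a-1$ are $O(\delta)$, which gives the stated parameter range after rescaling $\delta$. ∎

### E.2 Proof of Corollary 3.2

For $H=I_d$, the coordinates evolve independently. Take $n$ so large that $d$ translates of the block in Step 4 are disjoint modulo $T+n$. Run the same cycle in each coordinate, with these time shifts. At each step, at most one coordinate has $w_t\le2K$.

The derivative of the return map is block diagonal with stable blocks, so this cycle is attracting. All entries of $v_t$ are positive. The cycle and the eigenvalue bound $K$ therefore persist under small changes of $H$ and of the hyperparameters. ∎

### E.3 Proof of Proposition 3.3

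Put $p_t=H^{-1/2}m_t$ and

$$B_t=c\eta H^{1/2}(\operatorname{diag}\sqrt{v_t}+\varepsilon I)^{-1}H^{1/2}.$$

The matrix $B_t$ is symmetric, and its eigenvalues are the normalized eigenvalues. Eliminating $x_t$ gives

$$p_{t+1}+\beta_1p_{t-1}=(1+\beta_1)(I-B_t)p_t.$$

On a cycle other than the minimizer, $p_t$ is not identically zero. At a time when $\|p_t\|$ is largest, the identity gives $\|(I-B_t)p_t\|\le\|p_t\|$. This is impossible if every eigenvalue of $B_t$ exceeds $2$. ∎
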